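# A Short Analysis of Statistical Parity with Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical parity requires that a decision be independent of a protected characteristic. The SPEW algorithm of Pasteris, Hicks and Mavroudis meets this requirement on every trial of an adversarial contextual bandit problem, at no asymptotic cost in regret over EXP4. We give a short, self-contained proof of their main theorem, for the same algorithm and under the same hypotheses. The proof reads the parity terms of the update as the success probabilities of two rules that guess the protected characteristic from the action. One identity about such rules replaces the convex surrogate, its subgradient analysis and the separate second-moment calculation for these terms. The argument also removes a factor of $\sqrt K$, where $K$ is the number of actions, from the bounds for full-information learning and batch classification.

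## 1 Introduction

Statistical parity [5] is a basic notion of group fairness. Suppose that a *protected characteristic* $c$ and a *context* $v$ are drawn from a distribution $\rho$, and that a randomised *policy* then chooses an *action* $a$. The policy has statistical parity with respect to $\rho$ when, for all actions $a'$ and characteristics $d,d'$:

$$\mathbb P[a=a'\mid c=d]=\mathbb P[a=a'\mid c=d']$$

As an illustration, consider an auditor who sees only the outcome of a loan application and must guess the applicant's group. Score the auditor by adding up, over the groups, the probability of a correct guess for a member of that group. If the lender has statistical parity then the guess has the same distribution in every group, so every auditor scores exactly 1. Our proof is built on this fact.

We work in the adversarial *contextual bandit problem*, where a learner chooses a policy on each trial and sees only the loss of the action that it plays. For this problem Pasteris, Hicks and Mavroudis [12] introduced SPEW, which runs one instance of HEDGE [7] per protected characteristic. Their main theorem [12, Theorem 4.1] says that SPEW always has exact statistical parity, and that it matches the regret bound of EXP4 [2] against comparators with statistical parity.

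The only proof that we know is the one in [12] and its earlier version [11]. It runs through seventeen lemmas. After establishing parity in two stages, it builds a convex surrogate loss, compares the surrogate with the true loss, verifies a subgradient, and transfers an estimate of the subgradient to the space of experts. It then bounds the second moment and the range of that estimate.

Our proof adds two observations to the usual analysis of EXP4.

1. **The policy has a closed form.** Parity, and the lower bound on action probabilities needed for importance weighting, can both be read from it.
2. **The update consults two auditors.** Each expert pays its estimated loss, plus the success probability of the best auditor, minus that of the worst. For the comparator these two terms cancel, since both auditors score 1. For the learner their difference covers the cost of enforcing parity. Since they are probabilities, their range is immediate and their second moments are at most their first moments, which we already have.

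No surrogate or subgradient appears. The only facts that we use without proof are the non-negativity of relative entropy and the inequalities:

$$\ln z\le z-1\quad(z>0)\qquad;\qquad \exp(-z)\le 1-z+z^2\quad(z\ge-1)\tag{1}$$

The theorem is stated in Section 4.5 and proved in Appendices B and C. Appendix A discusses earlier work and what we take from it.

## 2 Notation

We mostly keep the notation of [12]. Let $[T]:=\{1,\dots,T\}$, and let $\Delta_{\mathcal B}$ be the set of probability distributions on a finite set $\mathcal B$. We write $f(z,\circ)$ for the function $z'\mapsto f(z,z')$ and $\mathbb 1[P]$ for the indicator of a predicate $P$. Operations on functions, and inequalities between them, are pointwise. For functions $p,\ell$ on the actions, $p\cdot\ell:=\sum_a p(a)\ell(a)$. In a relative entropy, terms of weight zero are zero.

## 3 Problem Description

There is a set $\mathcal V$ of contexts, a set $\mathcal C$ of $M$ protected characteristics and a set $\mathcal A$ of $K$ actions. A policy assigns a distribution in $\Delta_{\mathcal A}$ to each pair in $\mathcal C\times\mathcal V$. Before play begins, an adversary secretly fixes $(c_t,v_t,\ell_t)\in\mathcal C\times\mathcal V\times[0,1]^{\mathcal A}$ for every $t\in[T]$. Trial $t$ has three steps.

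1. The learner commits, implicitly, to a policy $\pi^*_t$.
2. It observes $(c_t,v_t)$ and draws $a_t$ from $\pi^*_t(c_t,v_t,\circ)$.
3. It observes and incurs the loss $\ell_t(a_t)$.

The learner seeks a small total loss while keeping statistical parity on every trial.

## 4 The Algorithm

Sections 4.1 to 4.3 restate the algorithm of [12].

### 4.1 Hedge

Fix a finite set $\mathcal X$ of *virtual contexts*, and call the elements of $\mathcal H:=\mathcal A^{\mathcal X}$ *experts*. Fix also an *inductive bias* $\vartheta\in\Delta_{\mathcal H}$ and a *learning rate* $\hat\eta>0$. On trial $t$, each characteristic $c$ has a non-empty set $\mathcal G_t(c)\subseteq\mathcal X$ and a map $\chi_t(c,\circ):\mathcal V\to\mathcal G_t(c)$. Both may depend on the pairs $(c_s,v_s)$ with $s<t$.

The instance of HEDGE for $c$ implicitly holds a distribution on $\mathcal H$, initially $\vartheta$. It has two subroutines.

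- QUERY$[c]$ returns, for every $(x,a)\in\mathcal G_t(c)\times\mathcal A$, the total weight of the experts $e$ with $e(x)=a$.
- UPDATE$[c](x,\ell)$, for $x\in\mathcal G_t(c)$ and $\ell\in\mathbb R^{\mathcal A}$, multiplies the weight of each expert $e$ by $\exp(-\hat\eta\,\ell(e(x)))$ and renormalises.

Let $\vartheta_t(c,\circ)$ be the distribution held after $t-1$ trials.

### 4.2 Input and output

A *virtual policy* is a function $\pi$ on $\mathcal C\times\mathcal X\times\mathcal A$ with every $\pi(c,x,\circ)\in\Delta_{\mathcal A}$. We say that $w:\mathcal C\times\mathcal H\to[0,1]$ *induces* $\pi$ if, for all $(c,x,a)$:

$$\pi(c,x,a)=\sum_{e\in\mathcal H}\mathbb 1[e(x)=a]\,w(c,e)\tag{2}$$

Summing over $a$ shows that each $w(c,\circ)$ is then a distribution. The *raw policy* $\xi_t$ is the virtual policy induced by $\vartheta_t$.

A *target* is a function $\mu$ on $\mathcal C\times\mathcal X$ with every $\mu(c,\circ)\in\Delta_{\mathcal X}$. Let $\mathcal F(\mu)$ be the set of virtual policies $\pi$ such that, for each action $a$, the sum $\sum_x\mu(c,x)\pi(c,x,a)$ does not depend on $c$.

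On trial $t$, SPEW is given a target $\mu_t$ with each $\mu_t(c,\circ)$ supported on $\mathcal G_t(c)$. The target may depend on the pairs $(c_s,v_s)$ with $s<t$. SPEW determines a virtual policy $\pi_t$ and plays $\pi^*_t(c,v,\circ):=\pi_t(c,\chi_t(c,v),\circ)$. We write $x_t:=\chi_t(c_t,v_t)$.

When $\mu_t(c,\circ)$ is the law of $\chi_t(c,v)$ given $c$ under $\rho$, the condition $\pi_t\in\mathcal F(\mu_t)$ says that $\pi_t^*$ has statistical parity with respect to $\rho$.

### 4.3 Pseudocode

Trial $t$ runs as follows, with ties broken arbitrarily.

1. For each $c$, call QUERY$[c]$ to obtain $\xi_t(c,x,\circ)$ for all $x\in\mathcal G_t(c)$.

2. For all $c$ and $a$, compute:
$$\omega_t(c,a):=\sum_{x\in\mathcal G_t(c)}\mu_t(c,x)\xi_t(c,x,a)$$
$$\kappa_t(a):=\operatorname*{argmax}_{c}\omega_t(c,a)\qquad;\qquad\kappa'_t(a):=\operatorname*{argmin}_{c}\omega_t(c,a)$$
$$\delta_t(c,a):=\max_{c'}\omega_t(c',a)-\omega_t(c,a)\qquad;\qquad\beta_t:=\sum_{a}\max_c\delta_t(c,a)$$

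3. Define the following for all $(c,x,a)$, evaluating them only at $(c,x)=(c_t,x_t)$:
$$\psi_t(c,x,a):=\frac{\xi_t(c,x,a)+\delta_t(c,a)}{1+\beta_t}$$
$$\pi_t(c,x,a):=\psi_t(c,x,a)+\frac1K\Big(1-\sum_{a'}\psi_t(c,x,a')\Big)$$

4. Draw $a_t$ from $\pi_t(c_t,x_t,\circ)$ and observe $\ell_t(a_t)$.

5. For each $c$ and each $x\in\mathcal G_t(c)$, call UPDATE$[c](x,\lambda_t(c,x,\circ))$, where:
$$\begin{aligned}\lambda_t(c,x,a):={}&\mathbb 1[\beta_t\le1]\,\mathbb 1[(c,x,a)=(c_t,x_t,a_t)]\,\frac{\ell_t(a_t)}{\pi_t(c_t,x_t,a_t)}\\&+\mathbb 1[\kappa_t(a)=c]\,\mu_t(c,x)-\mathbb 1[\kappa'_t(a)=c]\,\mu_t(c,x)\end{aligned}$$

### 4.4 Description

We read the algorithm as follows. Under the raw policy, group $c$ receives actions with distribution $\omega_t(c,\circ)$. Call a map from $\mathcal A$ to $\mathcal C$ a *guesser*. On seeing an action, the guesser $\kappa_t$ names the group that receives it most often and the guesser $\kappa'_t$ names the group that receives it least often. They are the best and worst auditors of the raw policy, and $\beta_t$ is the gap between their scores.

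Step 3 restores parity by adding mass $\beta_t$ to each action distribution and rescaling. This raises the expected loss by at most $\beta_t$. Step 5 penalises an expert when $\kappa_t$ guesses correctly and rewards it when $\kappa'_t$ does. In total this charges $\beta_t$ to the raw policy and nothing to a policy with statistical parity. The cost of step 3 is therefore already included in the regret of HEDGE.

### 4.5 Performance

The following is [12, Theorem 4.1] with explicit constants.

**Theorem 4.1.** *Let $\eta:=\hat\eta\sqrt{KT}$. On every trial, $\pi_t\in\mathcal F(\mu_t)$. For every $\tilde\pi\in\bigcap_{t\in[T]}\mathcal F(\mu_t)$ and every $\vartheta^*$ that induces $\tilde\pi$:*

$$\mathbb E\Big[\sum_{t\in[T]}\ell_t(a_t)\Big]\le\sum_{t\in[T]}\sum_{a\in\mathcal A}\tilde\pi(c_t,x_t,a)\ell_t(a)+\Big(6\eta+\frac\Phi\eta\Big)\sqrt{KT}$$

*where:*

$$\Phi:=\sum_{c\in\mathcal C}\sum_{e\in\mathcal H}\vartheta^*(c,e)\ln\frac{\vartheta^*(c,e)}{\vartheta(e)}$$

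*Up to constant factors, trial $t$ takes the time of $M$ calls to QUERY and $\sum_c|\mathcal G_t(c)|$ calls to UPDATE, and the algorithm uses the space of $M$ instances of HEDGE.*

The proof is in Appendix B. The original argument gives the constant 8 where we have 6.

## 5 Batch Classification

The full-information version of SPEW [12, Appendix B.3] sees all of $\ell_t$. It replaces the first term of $\lambda_t(c,x,a)$ by $\mathbb 1[\beta_t\le1]\,\mathbb 1[(c,x)=(c_t,x_t)]\,\ell_t(a)$. For this version our argument gives a bound with no explicit dependence on $K$, which we prove in Appendix D.

**Theorem 5.1.** *The full-information version has $\pi_t\in\mathcal F(\mu_t)$ on every trial and, with $\tilde\pi$ and $\Phi$ as in Theorem 4.1:*

$$\sum_{t\in[T]}\big(\pi_t(c_t,x_t,\circ)-\tilde\pi(c_t,x_t,\circ)\big)\cdot\ell_t\le\frac{\Phi}{\hat\eta}+5\hat\eta T$$

For batch classification, take $\mathcal X=\mathcal V$, $\chi_t(c,v)=v$ and a fixed target $\mu$. Given i.i.d. labelled examples $(c_t,v_t,y_t)$, run this version with $\ell_t(a):=\mathbb 1[a\ne y_t]$ and output the average of $\pi_1,\dots,\pi_T$. The average lies in $\mathcal F(\mu)$ because the constraints are linear.

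Since $\pi_t$ is independent of the $t$-th example, its expected loss on that example equals its expected classification error. So the expected error of the output exceeds the error of $\tilde\pi$ by at most $\Phi/(\hat\eta T)+5\hat\eta$. Given $\Phi_0>0$, the rate $\hat\eta=\sqrt{\Phi_0/(5T)}$ bounds this by:

$$2\sqrt{5\Phi_0/T}$$

for all comparators with $\Phi\le\Phi_0$. The bound in [11, 12] is $\tilde{\mathcal O}(\sqrt{\Phi K/T})$, and [11] remarks that this is a factor of $\sqrt K$ above that of unconstrained HEDGE. Those papers also tune the learning rate automatically, which we do not address.

## A Literature Review

The closest work is [11, 12], to which SPEW and Theorem 4.1 are due. Three ingredients of that analysis survive here and are proved again:

- the bound $\xi_t\le(1+\beta_t)\pi_t$ (their Lemma B.4);
- our inequality (6) (in essence their Lemma B.6);
- the use of the factor $\mathbb 1[\beta_t\le1]$ to control importance weights (within their Lemma B.12, whose proof also bounds the parity sums by one).

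Our Lemma B.3 is the standard second-order bound for exponential weights, proved as in [2, 7] and as in [12]. The treatment of importance weights is that of [2]. The two proofs compare as follows.

| Step in [12] | Lemmas there | Counterpart here |
|---|---|---|
| Parity and properties of $\psi_t$, then of $\pi_t$ | B.2–B.5 | The closed form (9) |
| Convex surrogate, its subgradient, its estimate and the transfer to experts | B.6–B.11 | The guessing identity (10), with (6) and (7) |
| Second moment and range of the estimate | B.12–B.13 | The pointwise bounds (5), reusing (7) and (10) |
| Exponential weights | B.14–B.17 | Lemma B.3 |

Measuring unfairness by how well the protected characteristic can be predicted is an established idea. It is used in [6] to certify the absence of disparate impact and in [9] to learn fair representations. The quantities $L_t$ and $U_t$ below are the Doeblin and max-Doeblin coefficients of the channel $\omega_t$. Their description by worst and best estimators is in [10, Theorems 1 and 3], and $\ln U_t$ is the maximal leakage of [8]. Our contribution is to recognise these estimators in the update of SPEW and to base the regret analysis on them.

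The surrogate of [12] resembles the reduction of [4], which repairs an infeasible prediction and adds a distance penalty to the loss. Other work treats different problems: [1] reduces fair batch classification to cost-sensitive classification, [3] combines experts that are already fair, and [13] studies individual fairness in stochastic contextual bandits.

## B Analysis

Here we prove Theorem 4.1 from three lemmas, whose proofs are in Appendix C.

### B.1 Fundamental Definitions

The regret term of the theorem equals $6\hat\eta KT+\Phi/\hat\eta$, and $\Phi\ge0$. As the regret is at most $T$, in bounding it we may assume that $\hat\eta\le1$ and $\Phi<\infty$. Experts with $\vartheta(e)=0$ then have no weight under $\vartheta^*$ or any $\vartheta_t$, and we discard them.

For functions $w,f$ on $\mathcal C\times\mathcal H$ write $\langle w,f\rangle:=\sum_{c,e}w(c,e)f(c,e)$. Define:

$$U_t:=\sum_a\max_c\omega_t(c,a)\qquad;\qquad L_t:=\sum_a\min_c\omega_t(c,a)$$

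From the definition of $\beta_t$, and since each $\omega_t(c,\circ)$ is a distribution:

$$\beta_t=U_t-L_t\ge0\qquad;\qquad U_t\le K\qquad;\qquad L_t\le1\tag{3}$$

### B.2 The Policy

The first lemma contains the parity claim of the theorem.

**Lemma B.1.** *For any learning rate, $\pi_t\in\mathcal F(\mu_t)$ and $\xi_t\le(1+\beta_t)\pi_t$.*

### B.3 The Two Guessers

Suppose that expert $e$ acts on a context drawn from $\mu_t(c,\circ)$. The probabilities that $\kappa_t$ and $\kappa'_t$ then guess $c$ are:

$$s_t(c,e):=\sum_x\mu_t(c,x)\mathbb 1[\kappa_t(e(x))=c]\qquad;\qquad s'_t(c,e):=\sum_x\mu_t(c,x)\mathbb 1[\kappa'_t(e(x))=c]$$

**Lemma B.2.** *We have $\langle\vartheta_t,s_t\rangle=U_t$, $\ \langle\vartheta_t,s'_t\rangle=L_t$ and $\langle\vartheta^*,s_t\rangle=\langle\vartheta^*,s'_t\rangle=1$.*

### B.4 Hedge Update

On trial $t$, instance $c$ charges expert $e$ a total of $\nu_t(c,e):=\sum_{x\in\mathcal G_t(c)}\lambda_t(c,x,e(x))$. By the definition of $\lambda_t$:

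$$\nu_t=b_t+s_t-s'_t\qquad\text{where}\qquad b_t(c,e):=\mathbb 1[\beta_t\le1,\ c=c_t,\ e(x_t)=a_t]\,\frac{\ell_t(a_t)}{\pi_t(c_t,x_t,a_t)}\tag{4}$$

Since $b_t\ge0$ and $s_t,s'_t$ take values in $[0,1]$:

$$\nu_t\ge-1\qquad;\qquad\nu_t^2\le b_t^2+2b_t+s_t+s'_t\tag{5}$$

**Lemma B.3.** *On every run of the algorithm:*

$$\sum_{t\in[T]}\langle\vartheta_t-\vartheta^*,\nu_t\rangle\le\frac\Phi{\hat\eta}+\hat\eta\sum_{t\in[T]}\langle\vartheta_t,\nu_t^2\rangle$$

### B.5 Regret Bound

Fix $t$ and let $\mathbb E_t$ be expectation conditional on the earlier trials. Let $p$, $q$ and $\tilde p$ be the action distributions of $\pi_t$, $\xi_t$ and $\tilde\pi$ at $(c_t,x_t)$, and let $g:=\mathbb 1[\beta_t\le1]$.

By Lemma B.1, the vector $(1+\beta_t)p-q$ is non-negative, and its entries sum to $\beta_t$. Hence $p\cdot\ell_t\le(1+\beta_t)\,p\cdot\ell_t\le q\cdot\ell_t+\beta_t$. When $g=0$ we also have $p\cdot\ell_t\le1<\beta_t$. So in all cases:

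$$p\cdot\ell_t\le g\,q\cdot\ell_t+\beta_t\tag{6}$$

The pairs $(c_t,e)$ with $e(x_t)=a_t$ have total weight $q(a_t)$ under $\vartheta_t$ and $\tilde p(a_t)$ under $\vartheta^*$. Average over the draw of $a_t$ from $p$, noting that $gq\le2p$ by Lemma B.1, so that $gq$ vanishes wherever $p$ does. This gives:

$$\mathbb E_t\langle\vartheta^*,b_t\rangle\le\tilde p\cdot\ell_t\quad;\quad\mathbb E_t\langle\vartheta_t,b_t\rangle=g\,q\cdot\ell_t\quad;\quad\mathbb E_t\langle\vartheta_t,b_t^2\rangle\le\sum_{a:\,p(a)>0}\frac{g\,q(a)}{p(a)}\le2K\tag{7}$$

Substitute (7) and Lemma B.2 into (4) and (5), and then use (3) and (6):

$$\begin{aligned}\mathbb E_t\langle\vartheta_t-\vartheta^*,\nu_t\rangle&\ge(g\,q\cdot\ell_t+U_t-L_t)-(\tilde p\cdot\ell_t+1-1)\ge p\cdot\ell_t-\tilde p\cdot\ell_t\\ \mathbb E_t\langle\vartheta_t,\nu_t^2\rangle&\le2K+2+U_t+L_t\le6K\end{aligned}\tag{8}$$

Since $p\cdot\ell_t=\mathbb E_t[\ell_t(a_t)]$, taking expectations in Lemma B.3 bounds the regret by $\Phi/\hat\eta+6\hat\eta KT$, as claimed.

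Finally, steps 1 and 5 make the stated numbers of calls. The remaining work takes $\mathcal O(K\sum_c|\mathcal G_t(c)|)$ time and space, which is the size of the tables that the queries return. Only the HEDGE instances are kept between trials. This proves Theorem 4.1. ∎

## C Proofs of Lemmas

### C.1 Lemma B.1

Both $\xi_t(c,x,\circ)$ and $\omega_t(c,\circ)$ sum to one, so $(1+\beta_t)\sum_a\psi_t(c,x,a)=U_t=\beta_t+L_t$. The definition of $\pi_t$ therefore reads:

$$(1+\beta_t)\pi_t(c,x,a)=\xi_t(c,x,a)-\omega_t(c,a)+\max_{c'}\omega_t(c',a)+\frac{1-L_t}{K}\tag{9}$$

As $L_t\le1$, the right side is at least $\xi_t(c,x,a)\ge0$. Each $\pi_t(c,x,\circ)$ sums to one by construction, so $\pi_t$ is a virtual policy. When we average (9) over $x$ drawn from $\mu_t(c,\circ)$, the first two terms on the right cancel. The other two do not depend on $c$, so $\pi_t\in\mathcal F(\mu_t)$. ∎

### C.2 Lemma B.2

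Let $k:\mathcal A\to\mathcal C$ be any guesser and let $w$ induce $\pi$. Grouping terms by the action $a=e(x)$ and using (2):

$$\sum_{c,e}w(c,e)\sum_x\mu_t(c,x)\mathbb 1[k(e(x))=c]=\sum_a\sum_x\mu_t(k(a),x)\,\pi(k(a),x,a)\tag{10}$$

For $w=\vartheta_t$ the right side is $\sum_a\omega_t(k(a),a)$, which is $U_t$ when $k=\kappa_t$ and $L_t$ when $k=\kappa'_t$. For $w=\vartheta^*$, the condition $\tilde\pi\in\mathcal F(\mu_t)$ lets us replace every $k(a)$ by one fixed characteristic, and the sum is then 1. ∎

### C.3 Lemma B.3

The updates of trial $t$ give $\vartheta_{t+1}(c,e)=\vartheta_t(c,e)\exp(-\hat\eta\nu_t(c,e))/Z_t(c)$, where $Z_t(c)$ is the normalising constant. Since $\hat\eta\nu_t\ge-1$, the inequalities (1) give:

$$\sum_c\ln Z_t(c)\le\langle\vartheta_t,\exp(-\hat\eta\nu_t)-1\rangle\le-\hat\eta\langle\vartheta_t,\nu_t\rangle+\hat\eta^2\langle\vartheta_t,\nu_t^2\rangle$$

Each $\vartheta^*(c,\circ)$ sums to one, so:

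$$\Big\langle\vartheta^*,\ln\frac{\vartheta_{t+1}}{\vartheta_t}\Big\rangle=-\hat\eta\langle\vartheta^*,\nu_t\rangle-\sum_c\ln Z_t(c)\ge\hat\eta\langle\vartheta_t-\vartheta^*,\nu_t\rangle-\hat\eta^2\langle\vartheta_t,\nu_t^2\rangle$$

Summed over $t$, the left side telescopes to $\Phi-\langle\vartheta^*,\ln(\vartheta^*/\vartheta_{T+1})\rangle$. This is at most $\Phi$ because relative entropy is non-negative. Dividing by $\hat\eta$ finishes the proof. ∎

## D Details of Batch Classification

We prove Theorem 5.1, which is not needed for Theorem 4.1. Lemma B.1 does not depend on the update, so parity holds as before. The regret bound is trivial unless $\hat\eta\le1/2$ and $\Phi<\infty$, which we assume.

We now have $\nu_t=b_t+s_t-s'_t$ with $b_t(c,e):=g\,\mathbb 1[c=c_t]\,\ell_t(e(x_t))$. This is still non-negative, so (5), (6) and Lemmas B.2 and B.3 hold with the same proofs. In place of (7):

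$$\langle\vartheta^*,b_t\rangle\le\tilde p\cdot\ell_t\qquad;\qquad\langle\vartheta_t,b_t\rangle=g\,q\cdot\ell_t\qquad;\qquad\langle\vartheta_t,b_t^2\rangle\le1$$

Let $m:=\langle\vartheta_t,\nu_t\rangle=g\,q\cdot\ell_t+\beta_t$, so that $m\ge p\cdot\ell_t$ by (6). By (3) we have $U_t+L_t\le\beta_t+2$, so (5) and Lemma B.2 give $\langle\vartheta_t,\nu_t^2\rangle\le2m+3$. Hence:

$$\langle\vartheta_t-\vartheta^*,\nu_t\rangle-\hat\eta\langle\vartheta_t,\nu_t^2\rangle\ge(1-2\hat\eta)m-3\hat\eta-\tilde p\cdot\ell_t\ge(p-\tilde p)\cdot\ell_t-5\hat\eta$$

By Lemma B.3, the left side sums over $t$ to at most $\Phi/\hat\eta$, which proves the theorem. ∎
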